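# Near-Optimal Diagonal Preconditioning with $\tilde\Theta(\sqrt n)$ Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

A diagonal preconditioner for an $n\times n$ positive definite matrix can be found by solving a semi-definite program (SDP) over the span of a few diagonal matrices, called columns. Gao, Qu, Udell and Ye proposed two sources of columns: random sampling, and pricing from the dual solution. We ask how many columns it takes to approach the optimal condition number. In the worst case, either source alone needs $\Omega(n)$ columns to reach any fixed approximation factor, and the two-column variant of pricing can cycle forever at a factor $\Omega(n)$. Used together, they reach the factor $1+\varepsilon$ with $O(\sqrt{n\log n}\,(\log n+1/\varepsilon))$ columns, for every matrix and regardless of its condition number. Every rule that builds its columns from solutions of the subspace SDP needs $\Omega(\sqrt{n/\log n})$ of them. More generally, with subspaces of dimension $k\ge2$, the optimal number of SDP solves for a fixed factor is $n/k$ up to logarithms.

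## 1 Introduction

For a positive definite matrix $M\in\mathbb S^n_{++}$ and a positive vector $d$ with diagonal matrix $D$, write
$$\kappa(d)=\frac{\lambda_{\max}(D^{-1/2}MD^{-1/2})}{\lambda_{\min}(D^{-1/2}MD^{-1/2})}.$$
Optimal diagonal preconditioning is the problem
$$\kappa^\star=\min_{d>0}\ \kappa(d).$$

The Jacobi choice $d=\operatorname{diag}(M)$ is within a factor $n$ of optimal [16]. The problem is convex in logarithmic coordinates [3, 5] and can be written as an SDP in $n+1$ variables [15]. Methods that avoid a general SDP solver include the subgradient method of Ghadimi et al. [10] and the algorithm of Jambulapati et al. [11], which reaches a constant factor with $\tilde O((\kappa^\star)^{1.5})$ matrix-vector products.

Gao, Qu, Udell and Ye [8] keep the SDP but restrict $d$ to the span of a few *columns*. They obtain columns by random sampling or by pricing, that is, by reading a direction off the dual solution. Their theorem for random subspaces requires dimension $n-O(n/(\kappa^\star)^2)$. For pricing, they prove that the condition number never increases. To our knowledge, no sublinear bound on the number of columns is known. This leads to the following question:

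> *How **many** columns does it take to find a near-optimal diagonal preconditioner?*

### 1.1 Contributions

The answer is $\sqrt n$ up to logarithmic factors, although neither source of columns attains it alone.

1. *Either source alone.* On one sparse matrix with unit diagonal, both random sampling and Euclidean pricing need $\Omega(n)$ columns to reach a prescribed constant factor. The two-column method of [8] can fail to converge at all.

2. *Both sources together.* Placing $k$ random columns in the subspace cuts the number of pricing rounds to $\tilde O(n/k)$. Balancing the two counts gives a $(1+\varepsilon)$-optimal preconditioner with $O(\sqrt{n\log n}\,(\log n+1/\varepsilon))$ columns. The method tolerates inexact solves and extends to block-diagonal preconditioners. With no random columns, it is a convergent two-column method.

3. *Optimality.* Any randomized method that learns about $M$ through subspace SDPs of dimension $k$ needs $\Omega(n/(k\log n))$ rounds, even if it sees every optimal dual solution. Hence it needs $\Omega(\sqrt{n/\log n})$ columns.

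These results count columns and SDP solves. Larger subspaces cost more per solve, and we claim no improvement in running time over [11].

Several ingredients have precedents. Akchen and Mišić [1] analyze random columns for linear programs and suggest them as a warm start for column generation. Clarkson [4] mixes random and violated constraints in low-dimensional linear programming. Our random columns act as a form of dual stabilization [7], through the theorem of Kashin, Garnaev and Gluskin [12, 9]. The progress argument is that of the perceptron [14], and searching along a sum of subgradients to make the next one orthogonal to it appears in Drori and Taylor [6]. The lower bound uses the link between Helly's theorem and optimization bases [2].

**Structure of the paper.** Section 2 recalls the subspace SDP. Section 3 treats each source of columns separately, Section 4 combines them, and Section 5 proves the lower bound.

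## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $\mathbf 1_H$ for the indicator vector of $H\subseteq[n]$. The all-ones vector is $\mathbf 1$. Throughout, $n\ge2$, and $\tilde O,\tilde\Theta$ hide logarithmic factors.

We have $\kappa(d)\le t$ exactly when $d$ can be scaled so that $M/t\preceq D\preceq M$. Comparing two Rayleigh quotients gives, for nonzero $u,v$,
$$\kappa(d)\ \ge\ \frac{v^\top Mv}{v^\top Dv}\cdot\frac{u^\top Du}{u^\top Mu}.\tag{1}$$

We only consider subspaces $\mathcal S\subseteq\mathbb R^n$ that contain a positive vector. Let $\kappa(\mathcal S)$ be the minimum of $\kappa(d)$ over positive $d\in\mathcal S$.

**Theorem 2.1** (Subspace SDP [8]). *The problems*
$$\max_{\tau,\ d\in\mathcal S}\ \tau\quad\text{subject to}\quad\tau M\preceq D\preceq M\tag{S}$$
*and*
$$\min_{X_1,X_2\succeq0}\ \langle M,X_1\rangle\quad\text{subject to}\quad\langle M,X_2\rangle=1,\quad\operatorname{diag}(X_2-X_1)\perp\mathcal S\tag{DS}$$
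*are dual to each other and have optimal value $1/\kappa(\mathcal S)$.*

Both optima are attained, because $(\tau,d)=(-1,0)$ and $X_1=X_2=M^{-1}/n$ are strictly feasible. A feasible primal-dual pair is optimal if and only if
$$(M-D)X_1=0,\qquad(D-\tau M)X_2=0.\tag{2}$$
Thus the ranges of optimal $X_1$ and $X_2$ lie in the bottom and top eigenspaces of $D^{-1}M$, respectively.

We call $g=\operatorname{diag}(X_2-X_1)$ the *residual*. *Euclidean pricing*, the case $p=2$ of the pricing problem in [8], takes $g$ as the next column, up to scale.

A *round* is one solve of (S) and (DS). A *column generation method* introduces at least one new column per round and solves over a subspace spanned by columns introduced so far. We count all columns, including those later discarded.

## 3 Random or priced columns alone

This section shows the limits of each source of columns. Its proofs are in Appendix B.

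### 3.1 A family of hard matrices

Fix an integer $\Lambda\ge5$ and put $b=3\Lambda$. Let $P=\mathbf 1\mathbf 1^\top/b$, of size $b\times b$, and define
$$B(\lambda)=\lambda P+\lambda'(I-P),\qquad\lambda'=\frac{b-\lambda}{b-1}.$$
This matrix has unit diagonal. Call it *high* if $\lambda\in[\Lambda,4\Lambda/3]$, and *low* if $1/\lambda$ lies in that interval.

**Lemma 3.1.** *Let $M$ be a direct sum of high and low blocks. Then $\kappa^\star\le3\Lambda$. If $\kappa(d)<\frac\Lambda3\kappa^\star$, then the sum of $d$ over any high block exceeds its sum over any low block.*

A good preconditioner must therefore distinguish all high blocks from all low ones. Neither source does this quickly.

**Theorem 3.1.** *For $n=6\Lambda m$, there is a direct sum $M$ of high and low blocks with the following properties.*

*(a) Let $\xi_1,\dots,\xi_k$ have i.i.d. entries from any distribution, where $1\le k\le m/4$. With probability at least $1-e^{-(m-1)/8}$,*
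$$\kappa(\operatorname{span}\{\mathbf 1,\xi_1,\dots,\xi_k\})\ge\tfrac\Lambda3\kappa^\star .$$

*(b) Start from $\mathcal S_0=\operatorname{span}\{\mathbf 1\}$, use Euclidean pricing, and keep all columns. Whichever optimal solutions the solver returns, the subspace $\mathcal S_j$ obtained after $j<m$ priced columns has $\kappa(\mathcal S_j)\ge\frac\Lambda3\kappa^\star$.*

### 3.2 The two-column method

Algorithm 2 of [8] retains only the best preconditioner and the newest priced column. It can remain at a nonsmooth point indefinitely.

**Theorem 3.2.** *For every $n\ge5$, there is a matrix with $\kappa^\star\le18n$ on which that algorithm, with Euclidean pricing and initial basis $\{\mathbf 1,\operatorname{diag}(M)\}$, returns condition number $n^2$ in every iteration. This holds whichever optimal solutions the solver returns.*

In Theorem 3.1(b), pricing is slow because each residual is supported on just two blocks. The next section uses random columns to rule out such residuals.

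## 4 Column generation with random seeds

### 4.1 Dual interpretation of random columns

A residual is orthogonal to every column in the subspace. Columns can therefore shape the residual even when they do little for the objective.

Call a subspace $\mathcal G\ni\mathbf 1$ *$\rho$-spreading* if
$$\|r\|_1\ge\rho\|r\|\qquad\text{for all }r\perp\mathcal G .$$
Every subspace containing $\mathbf 1$ is $1$-spreading. Let $\xi_1,\xi_2,\dots$ have i.i.d. centered subgaussian entries of variance one, and put
$$\mathcal R_k=\operatorname{span}\{\mathbf 1,\xi_1,\dots,\xi_k\}.$$
By Lemma A.1, for $1\le k\le n$, with probability at least $1-e^{-\gamma k}$ the subspace $\mathcal R_k$ is $\rho$-spreading with
$$\rho^2=\Omega\!\left(\frac{k}{\log(en/k)}\right).\tag{3}$$
Here and below, $\gamma>0$ and the implied constants depend only on the entry distribution.

Spreading helps because the correlation of a residual with a better preconditioner is bounded below by a weighted $\ell_1$ norm.

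**Lemma 4.1.** *Let $(X_1,X_2)$ be feasible for (DS), with residual $g$. Let $d>0$ and $\eta\in(0,1)$. If $\kappa(d)\langle M,X_1\rangle<\frac{1-\eta}{1+\eta}$, then*
$$\langle d,g\rangle>\eta\langle D,X_1+X_2\rangle\ge\eta\sum_id_i|g_i| .$$

*Proof.* Scale $d$ so that $M/\kappa(d)\preceq D\preceq M$. Then
$$(1+\eta)\langle D,X_1\rangle\le(1+\eta)\langle M,X_1\rangle<\frac{1-\eta}{\kappa(d)}\le(1-\eta)\langle D,X_2\rangle .$$
Rearranging gives the first inequality. The second holds because $X_1$ and $X_2$ have nonnegative diagonals. ∎

The weights $d_i$ may vary over many orders of magnitude. The next lemma lets us compete only with preconditioners within a factor $3$ of the current one.

**Lemma 4.2** (Local improvement). *For every $x>0$, there is $c\in[1,3]^n$ such that*
$$\kappa(x\circ c)-\kappa^\star\le\tfrac34\big(\kappa(x)-\kappa^\star\big).$$

*Proof.* Let $Y$ be the diagonal matrix of $x$, and put $t=\kappa(x)$ and $\theta=t/\kappa^\star\ge1$. Scale $Y$ and an optimal $D^\star$ so that
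$$M/t\preceq Y\preceq M,\qquad\theta M/t\preceq D^\star\preceq M .$$
Take an arithmetic mean followed by a harmonic mean:
$$A=\tfrac12(Y+D^\star),\qquad D^{-1}=\tfrac12(Y^{-1}+A^{-1}).$$
Since $A\succeq Y/2$, we have $\frac12Y^{-1}\preceq D^{-1}\preceq\frac32Y^{-1}$. Hence $Y\preceq\frac32D\preceq3Y$, that is, $\frac32d=x\circ c$ for some $c\in[1,3]^n$.

Next, $\frac{1+\theta}{2t}M\preceq A\preceq M$. Inverting and averaging gives
$$M^{-1}\preceq D^{-1}\preceq\frac t2\Big(1+\frac2{1+\theta}\Big)M^{-1}.$$
Therefore
$$\frac{\kappa(d)}{\kappa^\star}-1\le\frac{\theta(\theta+3)}{2(\theta+1)}-1=\frac{\theta+2}{2(\theta+1)}(\theta-1)\le\frac34(\theta-1).\qquad∎$$

### 4.2 The seeded method

The method runs in phases. Each phase rescales a *seed subspace* by the current preconditioner and adds one priced column, which aggregates the residuals of that phase.

---

**Algorithm 1: Seeded column generation**

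**Input:** $x>0$ with $\kappa(x)\le K\kappa^\star$; accuracy $\varepsilon\in(0,1)$; seed subspaces $\mathcal G_0,\mathcal G_1,\dots$ containing $\mathbf 1$.

For $p=0,1,\dots$, while $E_p:=K(0.9)^p>\varepsilon$, run the following phase.

1. Set $\eta=\eta_p:=\min\{1,E_p\}/60$, $h=0$ and $s=0$.
2. On $\mathcal S=x\circ(\mathcal G_p+\mathbb Rh)$, find $(\tau,y)$ feasible for (S) and $(X_1,X_2)$ feasible for (DS) with $\langle M,X_1\rangle\le(1+\eta)\tau$. Let $g$ be the residual.
3. If $g=0$, go to step 5. Otherwise set
$$r=\frac{x\circ g}{\|x\circ g\|},\qquad h\leftarrow h+r,\qquad s\leftarrow s+\|r\|_1 .$$
4. If $\|h\|_1>\eta s$, return to step 2.
5. Replace $x$ by the vector $y$ with the largest $\tau$ in this phase.

**Output:** $x$.

---

In step 2, weak duality gives $\langle M,X_1\rangle\ge1/\kappa(\mathcal S)>0$. Hence $\tau>0$, $y>0$ and $\kappa(y)\le1/\tau$.

**Lemma 4.3** (One phase). *Suppose a phase starts at $x$, has tolerance $\eta$, and uses a $\rho$-spreading seed subspace. It ends within $\lceil n/(\eta\rho)^2\rceil$ rounds, at a vector $x^+$ satisfying*
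$$\kappa(x^+)\le(1+4\eta)\min_{c\in[1,3]^n}\kappa(x\circ c).$$

*Proof.* Let $r_j,h_j,s_j$ be the values after $j$ rounds with nonzero residuals. Dual feasibility makes $r_j$ orthogonal to both $h_{j-1}$ and the seed subspace. The first orthogonality gives $\|h_j\|^2=j$. The second gives $s_j\ge\rho j$. Once $j\ge n/(\eta\rho)^2$, we have
$$\|h_j\|_1\le\sqrt{nj}\le\eta\rho j\le\eta s_j,$$
and the phase ends.

Fix $c\in[1,3]^n$ and put $d=x\circ c$. We claim that some round of the phase satisfies
$$\kappa(d)\langle M,X_1\rangle\ge\frac{1-\eta}{1+\eta}.\tag{4}$$
Suppose not. Then Lemma 4.1 applies in every round, so no residual is zero and
$$\langle c,r_j\rangle>\eta\sum_ic_i|(r_j)_i|\ge\eta\|r_j\|_1 .$$
Sum over the phase. Since $h\perp\mathbf 1$ and $\|c-2\cdot\mathbf 1\|_\infty\le1$, the final values of $h$ and $s$ satisfy
$$\eta s<\langle c,h\rangle=\langle c-2\cdot\mathbf 1,h\rangle\le\|h\|_1 .$$
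This contradicts the stopping rule and proves the claim.

In a round satisfying (4),
$$\frac1\tau\le\frac{1+\eta}{\langle M,X_1\rangle}\le\frac{(1+\eta)^2}{1-\eta}\kappa(d)\le(1+4\eta)\kappa(d),$$
where the last step uses $\eta\le1/5$. Step 5 selects a round whose $\tau$ is at least as large. ∎

Lemmas 4.2 and 4.3 together give the main result.

**Theorem 4.1.** *For any seed subspaces, Algorithm 1 terminates with $\kappa(x)\le(1+\varepsilon)\kappa^\star$. Its cost is bounded as follows.*

*(a) If $\mathcal G_p=\operatorname{span}\{\mathbf 1\}$, all subspaces have dimension at most $2$, and there are $O(n(\log K+\varepsilon^{-2}))$ rounds.*

*(b) If $\mathcal G_p=\mathcal R_k$ with $1\le k\le n$, all subspaces have dimension at most $k+2$. With probability at least $1-e^{-\gamma k}$, the number of rounds is*
$$O\!\left(\frac{n\log(en/k)}{k}\,\big(\log K+\varepsilon^{-2}\big)\right).$$

*(c) Let $k_p=\lceil\sqrt{n\log n}/\eta_p\rceil$. Take $\mathcal G_p=\mathcal R_{k_p}$ if $k_p<n$, and $\mathcal G_p=\mathbb R^n$ otherwise. With probability $1-O(e^{-\gamma\sqrt n})$, the total number of columns is*
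$$O\!\left(\sqrt{n\log n}\,\big(\log K+\varepsilon^{-1}\big)\right).$$

*The events in (b) and (c) do not depend on $M$. Starting from $x=\operatorname{diag}(M)$, one may take $K=n$.*

*Proof.* Let $\delta_p=\kappa(x)/\kappa^\star-1$ at the start of phase $p$, so that $\delta_0\le E_0$. If $\delta_p\le E_p$, then Lemmas 4.2 and 4.3 give
$$\delta_{p+1}\le\tfrac34(1+4\eta_p)\delta_p+4\eta_p\le\tfrac45E_p+\tfrac1{15}E_p\le E_{p+1}.$$
By induction, the output has the stated accuracy.

There are $O(1+\log K)$ phases with $E_p\ge1$. In the others, $\eta_p$ decreases geometrically and stays above $\varepsilon/60$. Hence
$$\sum_p\eta_p^{-a}=O(\log K+\varepsilon^{-a})\qquad\text{for }a=1,2.\tag{5}$$
Parts (a) and (b) follow from Lemma 4.3 and (5), using $\rho=1$ and (3), respectively.

For (c), a union bound shows that (3) holds for all $\sqrt n\le k\le n$ with probability $1-O(e^{-\gamma\sqrt n})$. On this event, a phase with $k_p<n$ has
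$$O\big(1+n\log n/(k_p\eta_p^2)\big)=O(k_p)$$
rounds. It introduces $k_p+1$ columns in its first round and one in each later round. A phase with $\mathcal G_p=\mathbb R^n$ has zero residual, so it uses one round and $n\le k_p$ columns. Summing $O(k_p)$ by (5) proves (c).

The final assertion is van der Sluis's bound [16]. ∎

**Remark 1.** Step 2 needs only feasible solutions with a small relative gap. The cutting plane solver of [8] produces a feasible point of (DS) from the dual of each bounded linear program it solves, so it need not be run to optimality. It accesses $M$ only through matrix-vector products.

### 4.3 Extension to block-diagonal preconditioners

Fix a partition of $[n]$ into parts of size at most $\beta$, and let $\mathcal B$ be the corresponding space of symmetric block-diagonal matrices. Columns are now elements of $\mathcal B$, and $\kappa^\star$ is the optimum over $\mathcal B$.

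**Corollary 4.1.** *A $(1+\varepsilon)$-optimal preconditioner in $\mathcal B$ can be found with*
$$O\big(\sqrt{n(\beta+\log n)}\,(\log n+\varepsilon^{-1})\big)$$
*columns, with probability $1-O(e^{-\gamma\sqrt n})$.*

*Proof.* Let $\Pi$ extract the diagonal blocks, and let $Y$ be the current preconditioner. In (DS) and Algorithm 1, replace $\operatorname{diag}$ by $\Pi$, $\mathbf 1$ by $I$, and $x\circ c$ by $Y^{1/2}CY^{1/2}$. Replace the Euclidean and $\ell_1$ norms by the Frobenius norm and the nuclear norm $\|\cdot\|_*$.

The proof of Lemma 4.2 uses only sums, inverses and the semi-definite order. It therefore yields $C\in\mathcal B$ with $I\preceq C\preceq3I$. Put $R_i=Y^{1/2}\Pi(X_i)Y^{1/2}\succeq0$. The first inequality of Lemma 4.1 is unchanged and gives
$$\langle C,R_2-R_1\rangle>\eta\langle C,R_1+R_2\rangle\ge\eta\operatorname{tr}(R_1+R_2)\ge\eta\|R_2-R_1\|_* .$$
We also have $\|H\|_*\le\sqrt n\|H\|_F$ and $\langle C-2I,H\rangle\le\|H\|_*$ for every $H\in\mathcal B$. So the proof of Lemma 4.3 applies.

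As seeds, use $I$ and $k$ independent standard Gaussian elements of $\mathcal B$. Each block of such an element has expected operator norm $O(\sqrt\beta)$. By Gaussian concentration, the maximum over at most $n$ blocks has expectation $O(\sqrt{\beta+\log n})$. Lemma A.1(ii) then gives $\rho^2=\Omega(k/(\beta+\log n))$.

Start at $\Pi(M)$. Cauchy–Schwarz gives $M\preceq n\Pi(M)$, and $M/\kappa^\star\preceq D^\star\preceq M$ implies $\Pi(M)\preceq\kappa^\star D^\star\preceq\kappa^\star M$. Thus $K=n$ is valid. The proof of Theorem 4.1(c) now applies with $k_p=\lceil\sqrt{n(\beta+\log n)}/\eta_p\rceil$ Gaussian seeds in phase $p$. ∎

## 5 A lower bound for every pricing rule

We return to diagonal preconditioners and show that no choice of columns does substantially better.

A *subspace method* chooses subspaces adaptively and may use randomness. In each round it receives the optimal value of (S), the optimal $d$ of least Euclidean norm, and the entire optimal set of (DS). It knows the diagonal and sparsity pattern of $M$, but has no other access to $M$. At the end it may output any positive vector.

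Some convention for the primal solution is necessary, since a solver free to choose among optimal points could encode $M$ in its choice. The model includes Algorithm 1 and the methods of Section 3.

Let $M=B(\lambda_1)\oplus\dots\oplus B(\lambda_m)$ consist of high and low blocks, and let $D_i$ be the $i$-th block of $D$. Call block $i$ *tight* in a round with primal answer $(\tau,d)$ if $B(\lambda_i)-D_i$ or $D_i-\tau B(\lambda_i)$ is singular. Two lemmas limit what a round can reveal.

**Lemma 5.1.** *If $\dim\mathcal S\le k$, there is a nonempty set of at most $k+1$ blocks such that deleting the constraints of all other blocks from (S) leaves the primal answer unchanged.*

*Proof.* Let $(\bar\tau,\bar d)$ be the answer. In $\mathbb R\times\mathcal S$, consider the convex sets
$$Q_i=\{(\tau,d):\tau B(\lambda_i)\preceq D_i\preceq B(\lambda_i)\},$$
$$Z=\{(\tau,d):\tau>\bar\tau\}\ \cup\ \{(\bar\tau,d):\|d\|<\|\bar d\|\}.$$
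These $m+1$ sets have no common point. By Helly's theorem, some subfamily of at most $k+2$ of them has no common point. It includes $Z$, because every $Q_i$ contains $(\bar\tau,\bar d)$. It includes some $Q_i$, because $Z$ is nonempty.

Keep only the blocks in this subfamily. The optimal value is still $\bar\tau$, and $\bar d$ still has least norm among the optimal vectors. A convex set has at most one point of least norm. ∎

**Lemma 5.2.** *Let $(\tau,d)$ be the primal answer on $\mathcal S$.*

*(i) If block $i$ is tight, then $\lambda_i$ is an endpoint of the interval $\{\lambda\in\mathbb R:\tau B(\lambda)\preceq D_i\preceq B(\lambda)\}$.*

*(ii) The optimal set of (DS) is determined by $\mathcal S$, $(\tau,d)$, and the indices and parameters of the tight blocks.*

*Proof.* (i) The set is an interval because $B$ is affine. Suppose $\lambda_i$ is an interior point. Let $F(\lambda)$ be either $B(\lambda)-D_i$ or $D_i-\tau B(\lambda)$, and suppose $F(\lambda_i)z=0$.

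The affine function $z^\top F(\lambda)z$ is nonnegative near $\lambda_i$ and vanishes at $\lambda_i$, so it vanishes identically. Since $F(\lambda)\succeq0$ near $\lambda_i$, we get $F(\lambda)z=0$ there. Differentiating and using $\tau>0$ gives
$$\Big(P-\frac{I-P}{b-1}\Big)z=0 .$$
This matrix is invertible, so $z=0$ and the block is not tight.

(ii) The given data determine the kernels of $M-D$ and $D-\tau M$. By (2), the optimal dual solutions are the feasible pairs whose ranges lie in these kernels. For such pairs, the constraint $\langle M,X_2\rangle=1$ reads $\langle D,X_2\rangle=\tau$. The other constraints do not involve $M$. ∎

**Theorem 5.1.** *Let $\Lambda\ge5$ be an integer and $n=3\Lambda m$. There is a distribution on positive definite matrices with unit diagonal and $3\Lambda$ nonzeros per row with the following property. Every subspace method using $T$ rounds of dimension at most $k$ outputs a vector $d$ with*
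$$\mathbb P\Big\{\kappa(d)<\tfrac\Lambda3\kappa^\star\Big\}\le(m+1)\,(8m^2)^{(k+1)T}\,(3/4)^m .$$
*For fixed $\Lambda$, success with probability $1/2$ therefore requires $kT=\Omega(n/\log n)$. For a column generation method, it requires $\Omega(\sqrt{n/\log n})$ columns.*

*Proof.* We may assume $T\le m$, since otherwise the bound exceeds $1$. Fix $4m$ high parameter values and $4m$ low ones. Draw $\lambda_1,\dots,\lambda_m$ independently and uniformly from these $8m$ values. All resulting matrices have the same diagonal and sparsity pattern. By conditioning on the method's randomness, we may assume that it is deterministic.

Encode each instance on which the method succeeds by three items.

1. For each round, list the indices and parameters of the blocks given by Lemma 5.1, repeating entries to reach length $k+1$. There are at most $(8m^2)^{(k+1)T}$ possibilities in total.
2. Give each block a label. If the block is ever tight, record the first such round and which endpoint in Lemma 5.2(i) equals its parameter. Otherwise, record the position of its parameter among the $4m$ values of its type, without recording the type. There are at most $2T+4m\le6m$ labels per block.
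3. Record the number of high blocks. There are $m+1$ possibilities.

We show that this code determines the instance. Suppose the answers before round $t$ have been reconstructed. They determine the subspace of round $t$, and item 1 then determines its primal answer.

Item 2 now gives the parameters of the blocks that are first tight in round $t$. Those of blocks that were tight earlier are already known. Every block that is tight in round $t$ belongs to one of these two groups, so we can identify all of them. Lemma 5.2(ii) gives the dual optimal set, which completes the answer of round $t$.

After $T$ rounds, we know the output $d$. The method succeeded, so by Lemma 3.1 the high blocks are those with the largest sums of $d$. Item 3 therefore determines the type of every block. The remaining labels determine the remaining parameters.

Thus the method succeeds on at most $(m+1)(8m^2)^{(k+1)T}(6m)^m$ of the $(8m)^m$ instances. This is the stated probability bound, and taking logarithms gives the bound on $kT$. Finally, a column generation method with at most $q$ columns has $k\le q$ and $T\le q$. ∎

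## 6 Conclusion

For any fixed approximation factor greater than $1$, column generation needs $\tilde\Theta(\sqrt n)$ columns in the worst case, and subspaces of dimension $2\le k\le n$ need $\tilde\Theta(n/k)$ rounds. Random and priced columns together attain these bounds: the random columns spread each residual over many coordinates, so each priced column makes more progress.

The upper and lower bounds on the number of columns differ by a factor $O(\log^2n)$. We have not determined the best dependence on $\varepsilon$, optimized the constants, or tested the method numerically. General sparsity patterns also remain open, since Lemma 4.2 uses closure under inversion.

## References

[1] Y.-C. Akchen and V. V. Mišić. Column-randomized linear programs: performance guarantees and applications. arXiv:2007.10461.

[2] N. Amenta. Helly-type theorems and generalized linear programming. *Discrete & Computational Geometry* 12, 1994.

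[3] R. D. Braatz and M. Morari. Minimizing the Euclidean condition number. *SIAM Journal on Control and Optimization* 32, 1994.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42, 1995.

[5] M. L. Doğan, A. Ergür and E. Tsigaridas. Optimal preconditioning is a geodesically convex optimization problem. arXiv:2512.06618.

[6] Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. *Mathematical Programming* 184, 2020.

[7] O. du Merle, D. Villeneuve, J. Desrosiers and P. Hansen. Stabilized column generation. *Discrete Mathematics* 194, 1999.

[8] W. Gao, Z. Qu, M. Udell and Y. Ye. Scalable approximate optimal diagonal preconditioning. arXiv:2312.15594.

[9] A. Yu. Garnaev and E. D. Gluskin. The widths of a Euclidean ball. *Doklady Akademii Nauk SSSR* 277, 1984.

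[10] S. Ghadimi, W. L. Jung, A. Sujanani, D. Torregrosa-Belén and H. Wolkowicz. Optimal diagonal preconditioning beyond worst-case conditioning: theory and practice of omega scaling. arXiv:2509.23439.

[11] A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford and K. Tian. Structured semidefinite programming for recovering structured preconditioners. arXiv:2310.18265.

[12] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya* 41, 1977.

[13] S. Mendelson, A. Pajor and N. Tomczak-Jaegermann. Reconstruction and subgaussian operators. arXiv:math/0506239. Journal version in *Geometric and Functional Analysis* 17, 2007.

[14] A. B. J. Novikoff. On convergence proofs on perceptrons. *Proceedings of the Symposium on the Mathematical Theory of Automata*, 1962.

[15] Z. Qu, W. Gao, O. Hinder, Y. Ye and Z. Zhou. Optimal diagonal preconditioning. arXiv:2209.00809.

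[16] A. van der Sluis. Condition numbers and equilibration of matrices. *Numerische Mathematik* 14, 1969.

[17] J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica* 11, 1962.

# Appendix

## A Auxiliary results

**Lemma A.1** ([13], Theorem A and Corollary 2.5 of the arXiv version). *Let $\xi_1,\dots,\xi_k\in\mathbb R^N$ have i.i.d. centered subgaussian entries of variance one, and let $V$ be their orthogonal complement. There are $C,\gamma>0$, depending only on the entry distribution, such that each of the following holds with probability at least $1-e^{-\gamma k}$.*

*(i) If $k\le N$, then $\|r\|\le C\sqrt{\log(eN/k)/k}\ \|r\|_1$ for all $r\in V$.*

*(ii) Fix a norm $\|\cdot\|_\diamond$, and let $w$ be the expected dual norm of a standard Gaussian vector. Then $\|r\|\le Cw\|r\|_\diamond/\sqrt k$ for all $r\in V$.*

**Lemma A.2** (Schläfli's bound; see [17]). *Given $\zeta_1,\dots,\zeta_m\in\mathbb R^k$, at most $2\sum_{i=0}^{k-1}\binom{m-1}{i}$ sign vectors $\sigma\in\{\pm1\}^m$ admit a vector $z$ with $\sigma_i\langle\zeta_i,z\rangle>0$ for all $i$.*

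## B Proof of results in Section 3

### B.1 Proof of Lemma 3.1

The eigenvalues of $B(\lambda)$ are $\lambda$ and $\lambda'$. High blocks have $\lambda'\in[5/9,1]$, and low blocks have $\lambda'\in[1,15/14]$. Each block therefore has condition number at most $3\Lambda$. Setting $d$ on each block equal to that block's smallest eigenvalue gives $\kappa^\star\le3\Lambda$.

For a high block $H$ and a low block $L$, apply (1) with $v=\mathbf 1_H$ and $u=\mathbf 1_L$:
$$\kappa(d)\ge\frac{\lambda_H}{\lambda_L}\cdot\frac{\langle d,\mathbf 1_L\rangle}{\langle d,\mathbf 1_H\rangle}\ge\Lambda^2\,\frac{\langle d,\mathbf 1_L\rangle}{\langle d,\mathbf 1_H\rangle}.\tag{6}$$
If $\kappa(d)<\frac\Lambda3\kappa^\star\le\Lambda^2$, the last ratio is less than $1$. ∎

### B.2 Proof of Theorem 3.1

Choose $4\Lambda/3\ge\lambda_1>\dots>\lambda_m\ge\Lambda$. Let $M$ have high blocks $H_i$ with parameters $\lambda_i$ and low blocks $L_i$ with parameters $1/\lambda_i$. Put $w_i=\mathbf 1_{H_i}-\mathbf 1_{L_i}$.

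(a) The vectors $\zeta_i=(\langle\xi_\ell,w_i\rangle)_{\ell\le k}$ are independent, because the $w_i$ have disjoint supports. Each is symmetric, as seen by exchanging $H_i$ and $L_i$.

Suppose a positive vector $d=\mu\mathbf 1+\sum_\ell z_\ell\xi_\ell$ has $\kappa(d)<\frac\Lambda3\kappa^\star$. By Lemma 3.1, $\langle\zeta_i,z\rangle>0$ for every $i$. Multiplying the $\zeta_i$ by independent uniform signs preserves their joint law. By Lemma A.2, the probability that such a $z$ exists is at most
$$2^{1-m}\sum_{i=0}^{k-1}\binom{m-1}{i}\le e^{-(m-1)/8}.$$
The last step is Hoeffding's inequality, using $k-1\le(m-1)/4$.

(b) We prove by induction that $\mathcal S_j=\operatorname{span}\{\mathbf 1,w_1,\dots,w_j\}$. Assume this for some $j<m$. Every vector in $\mathcal S_j$ has equal sums over $H_{j+1}$ and $L_{j+1}$, so (6) gives
$$\kappa(\mathcal S_j)\ge\lambda_{j+1}^2\ge\tfrac\Lambda3\kappa^\star .$$

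Take $d=\mathbf 1+\frac12\sum_{i\le j}w_i$. The eigenvalues of $D^{-1}M$ are:

- $\lambda_i$ and $1/\lambda_i$ for $i>j$;
- $2\lambda_i/3$ and $2/\lambda_i$ for $i\le j$;
- values in $[1/3,3]$, coming from the eigenvalues $\lambda'$.

The last two groups lie strictly between $1/\Lambda$ and $\Lambda$. The extreme eigenvalues are therefore $\lambda_{j+1}$ and $1/\lambda_{j+1}$, both simple, and a multiple of $d$ solves (S).

By (2), $X_2$ is a positive multiple of $\mathbf 1_{H_{j+1}}\mathbf 1_{H_{j+1}}^\top$, and $X_1$ is a multiple of $\mathbf 1_{L_{j+1}}\mathbf 1_{L_{j+1}}^\top$. The residual is orthogonal to $\mathbf 1$, so it is a positive multiple of $w_{j+1}$. This completes the induction. ∎

### B.3 Proof of Theorem 3.2

*The matrix.* Define the orthonormal vectors
$$u_1=\frac{e_1-e_2}{\sqrt2},\quad u_2=\frac{e_3-e_4}{\sqrt2},\quad w=\frac{e_3+e_4}{\sqrt2},\quad v=\frac{(\sqrt2,\sqrt2,0,0,1,\dots,1)^\top}{\sqrt n},$$
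and let
$$M=I+(n-1)vv^\top+3ww^\top-\Big(1-\frac1n\Big)\big(u_1u_1^\top+u_2u_2^\top\big).$$
Its largest eigenvalue is $n$, with eigenspace $\mathbb Rv$. Its smallest is $1/n$, with eigenspace $\operatorname{span}\{u_1,u_2\}$. Thus $\kappa(\mathbf 1)=n^2$.

Let $d$ equal $1/n$ on the first four coordinates and $1$ elsewhere. From $M\preceq4I+nvv^\top$ and $v^\top D^{-1}v<5$, we get $\lambda_{\max}(D^{-1}M)\le9n$. From $M^{-1}\preceq I+n(u_1u_1^\top+u_2u_2^\top)$, we get $\lambda_{\max}(DM^{-1})\le2$. Hence $\kappa^\star\le18n$.

*Blocked directions.* Put $a_i=v\circ v-u_i\circ u_i$ for $i=1,2$. These vectors are linearly independent and orthogonal to $\mathbf 1$, and
$$\|a_1\|^2=\frac{(n-2)(n-4)}{2n^2},\qquad\langle a_1,a_2\rangle=-\frac{n-4}{n^2}.$$
Call $h$ *blocked* if $\langle h,a_1\rangle\langle h,a_2\rangle<0$.

Let $h$ be blocked, and let $d=\mu\mathbf 1+zh$ be positive with $z\ne0$. Then $\langle d,a_i\rangle<0$ for some $i$, and (1) gives
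$$\kappa(d)\ge n^2\,\frac{u_i^\top Du_i}{v^\top Dv}>n^2 .$$
So the only optimal preconditioners in $\operatorname{span}\{\mathbf 1,h\}$ are multiples of $\mathbf 1$.

By (2), $X_2=vv^\top/n$, and $X_1$ has range in $\operatorname{span}\{u_1,u_2\}$. The supports of $u_1$ and $u_2$ are disjoint, so $\operatorname{diag}(X_1)$ is a nonnegative combination of $u_1\circ u_1$ and $u_2\circ u_2$. Orthogonality to $\mathbf 1$ and $h$ then forces the residual to be a positive multiple of
$$h^+=|\langle h,a_2\rangle|\,a_1+|\langle h,a_1\rangle|\,a_2 .$$
The algorithm therefore moves from $\operatorname{span}\{\mathbf 1,h\}$ to $\operatorname{span}\{\mathbf 1,h^+\}$.

*The cycle.* The vector $h_0=\operatorname{diag}(M)$ equals $\frac{5n-3}{2n}$ on coordinates $1,2$, equals $2+\frac1{2n}$ on coordinates $3,4$, and equals $2-\frac1n$ elsewhere. Hence
$$\langle h_0,a_1\rangle=-\frac{(n-1)(n-4)}{2n^2},\qquad\langle h_0,a_2\rangle=\frac{n-4}{2n^2}.$$
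So $h_0$ is blocked, and $h_0^+$ is a multiple of $h_1=a_1+(n-1)a_2$.

Next, $\langle h_1,a_1\rangle=-\frac{n-4}{2n}<0$. Since $\langle h_1,a_1\rangle+(n-1)\langle h_1,a_2\rangle=\|h_1\|^2>0$, we have $\langle h_1,a_2\rangle>0$. So $h_1$ is blocked.

Finally, $h_2=h_1^+$ is a nonzero vector in $\operatorname{span}\{a_1,a_2\}$ orthogonal to $h_1$. Therefore $\langle h_2,a_1\rangle=-(n-1)\langle h_2,a_2\rangle\ne0$. So $h_2$ is blocked, and $h_2^+$ is a multiple of $h_1$. The priced column alternates between $h_1$ and $h_2$, while the condition number remains $n^2$. ∎
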